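# Global Regulation of Unknown Reaction Networks with Generic Kinetics by the Dilution Rate Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider positive systems $\dot x=u(Hx+b)+C\psi(x)$, which describe any number of reactions that create no mass, in a reactor whose only input is the dilution rate $u$. We construct one switching controller, independent of the system and of its dimension, that reads a scalar output and the regulation error. Under rank conditions at the steady states and an observability condition, it gives exponential convergence to a steady state with zero error. This holds from every strongly positive initial state, for almost every set point on the main branch of steady states, a branch that covers all positive dilution rates. We then prove that, for every network, these conditions hold for almost every kinetics in a finite-dimensional family of perturbations of any given one, and almost every output that is a weighted sum of the rates. Examples show that neither genericity nor the restriction on set points can be dropped. The result is one of existence: measurements are exact, transients have no a priori bound, and we assert convergence rather than Lyapunov stability.

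**Keywords:** positive systems, unknown kinetics, reaction networks, global regulation.

## 1 Introduction

Continuous chemical and biological reactors are modelled by positive systems whose reaction rates are poorly known [1]. The dilution rate is often the only input, and a gas flow the only cheap measurement.

Mailleret, Gouzé and Bernard [15], extending [14], proved that $u=\gamma y$ globally stabilizes $\dot x=uf(x)+c\psi(x)$, $y=\psi(x)$, whatever the positive rate $\psi$. They need a single unknown rate and global stability of $\dot x=\gamma f(x)+c$. A prescribed set point is reached only if $f$ and $c$ are known. They note that the digester on which the law was tested hosts over 140 species, and they leave general adaptive regulation open.

Later global results treat special networks, such as competing species [17] or one species with mortality [13]. Others give Lyapunov-type sufficient conditions for state feedback [12], or assume one input per reaction [10]. To our knowledge, it was not known whether the dilution rate can globally regulate a general network with generic kinetics, even with a known model and a measured state.

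We show that it can, for affine transport and reactions that create no mass, at almost every set point on the main branch of steady states. Moreover, no model is needed. The number of unknown rates is arbitrary, and there is no cooperativity, minimum phase or open loop stability assumption.

The proof flushes the reactor and then follows the main branch. Steering along controllable steady states is classical [6], but two obstacles arise here. With one input, controllability is lost at isolated points of a generic branch, and [19] uses a second input to avoid this. The branch also passes between faces of the orthant, where species of unknown and arbitrarily small concentration must be brought in. We cross both kinds of points with the single input, and prove that generically there is no other obstacle. Our use of hyperbolicity is related to [5]. The search through a countable list of controllers is the idea of [16, 8].

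Section 2 collects notations and linear facts. Section 3 gives the controller and proves convergence under Hypotheses H1. Section 4 shows that H1 is generic. Examples and a discussion follow.

## 2 Preliminaries

### 2.1 Notations

- $x\ge0$ (resp. $x\gg0$, strongly positive) means that all components are nonnegative (resp. positive).
- $x_I$ and $A_{IJ}$ denote subvectors and submatrices.
- Smooth means $C^\infty$ on a neighbourhood of the set considered.
- An input is a nonnegative, measurable, locally bounded function of time.
- Zero counts as an imaginary number.

### 2.2 Metzler matrices and integral action

A matrix is *Metzler* if its off-diagonal entries are nonnegative. We use the following Perron–Frobenius facts [20]. A Metzler matrix has a real eigenvalue, its *Perron root*, with a nonnegative left eigenvector, and its other eigenvalues have smaller real parts. In the irreducible case this root is simple and its eigenvectors can be taken strongly positive. If $H$ is Metzler and $w^TH\ll0$ for some $w\gg0$, then $H$ and all its principal submatrices are Hurwitz.

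The next lemma is standard [7].

**Lemma 1.** *Let $(A,B)$ be a stabilizable single-input pair and $(c,A)$ a detectable pair. Let $\sigma(x,u)$ be a linear form that is nonzero on $\ker[A\ B]$. Then there are $E',g,\gamma$ such that, with $\zeta=(\eta,\zeta')$, the system*
$$\dot x=Ax+Bu,\qquad \dot\eta=\sigma(x,u),\qquad \dot\zeta'=E'\zeta+g\,cx,\qquad u=\gamma^T\zeta$$
*is exponentially stable. Moreover, $\zeta\mapsto(E'\zeta,\gamma^T\zeta)$ is invertible.*

**Proof.** By the Hautus test, the $(x,\eta)$ system is stabilizable, and detectable from $(cx,\eta)$. Take an observer-based compensator with state $\zeta'$. If $\zeta$ is in the kernel of the stated square map, then $(0,\zeta)$ is an equilibrium, so $\zeta=0$. ∎

## 3 Main result

### 3.1 The considered class of systems

We study systems with $n$ species and $m$ reactions:
$$\dot x=F(x,u):=u(Hx+b)+C\psi(x),\qquad y=h(x),\qquad e=q(x,u)-r. \tag{1}$$
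The scalar functions $h,q$ are smooth, and $r$ is the set point. Throughout, we assume:

- $H$ is Metzler and $b\ge0$.
- $\psi_k(x)=\nu_k(x)\prod_i x_i^{a_{ik}}$, with integers $a_{ik}\ge0$ and $\nu_k$ smooth and positive on $\mathbb R^n_+$. If $C_{ik}<0$, then $a_{ik}\ge1$.
- There is $w\gg0$ with $w^TH\ll0$ and $w^TC\le0$.

Species $i$ is a *reactant* of reaction $k$ if $a_{ik}\ge1$. A single stirred tank has $Hx+b=x^{in}-x$. A general $H$ allows biomass retention and interconnected tanks. Mass action, Monod and Haldane kinetics, mortality and predation all fit.

A *steady state* is a pair $z=(x,u)$ with $x\ge0$, $u>0$ and $F(z)=0$. We attach to it:

- the matrices $A=D_xF(z)$ and $B=Hx+b$;
- the sets $I=\{i:x_i>0\}$ and $Z=\{i:x_i=0\}$;
- the set $\mathcal A$ of reactions whose reactants all lie in $I$.

Write $\Omega_R=\{x\ge0:w^Tx\le R\}$.

**Proposition 1.** *The following hold for all sufficiently large $R$.*

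*(a) $\Omega_R$ is forward invariant under every input and contains the state of every steady state. On $\Omega_R$, $F_i(x,u)\ge-L(1+u)x_i$ for some constant $L$.*

*(b) For every large enough constant $u$ there is exactly one steady state. Its matrix $A$ is Hurwitz, and it attracts $\Omega_R$ uniformly.*

*(c) At any steady state, $b_Z=0$, $H_{ZI}=0$ and $C_{Z\mathcal A}=0$. Hence $F_Z$ vanishes on the face $\{x_Z=0\}$ for every $u$, and $A_{ZI}=0$, $B_Z=0$. The matrix $M=A_{ZZ}$ is Metzler. We call its Perron root $\lambda(z)$, with $\lambda(z)=-\infty$ if $Z=\emptyset$.*

*(d) If $\lambda(\bar z)>0$, there is a nonzero $p\ge0$ such that, for $(x,u)$ near $\bar z$ with $x\ge0$,*
$$p^TF(x,u)\ge\tfrac12\lambda(\bar z)\,p^Tx. \tag{2}$$

**Proof.** (a) Every negative term of $F_i$ contains the factor $x_i$. Choose $\alpha>0$ with $w^TH\le-\alpha w^T$. Then $w^TF\le u(w^Tb-\alpha w^Tx)$, so any $R>w^Tb/\alpha$ works.

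(b) For the norm $\sum w_i|x_i|$, the logarithmic norm of $D_xF$ on the convex set $\Omega_R$ is at most $-\alpha u$ plus a constant. For large $u$ the flow is therefore a contraction.

(c) For $i\in Z$, the number $F_i(z)=0$ is the sum of the nonnegative terms $ub_i$, $uH_{ij}x_j$ ($j\in I$) and $C_{ik}\psi_k(x)$ ($k\in\mathcal A$). So each of them vanishes. The matrix $M$ is Metzler because $F_i\ge0$ wherever $x\ge0$ and $x_i=0$.

(d) Let $p\ge0$ be a left Perron vector of $M$, extended by zeros. Near $\bar z$ we have $\partial_j(p^TF)\ge\frac12\lambda(\bar z)p_j$ for every $j$ in the support of $p$. Let $x^0$ be $x$ with these coordinates set to zero. Then $p^TF(x^0,u)\ge0$, and integration from $x^0$ to $x$ gives (2). ∎

**Definition 1 (Main branch).** A steady state is *non-invadable* if $\lambda(z)\le0$. Let $\mathcal E$ be the set of non-invadable steady states. The *main branch* $\Gamma$ is the connected component of $\mathcal E$ that contains the curve of steady states in Proposition 1(b).

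By (2), if $x(t)\gg0$ and $(x(t),u(t))$ converges to a steady state, that steady state lies in $\mathcal E$.

**Proposition 2.** *$\Gamma$ contains a steady state for every $u>0$.*

**Proof.** As in [11], we add a small immigration. Fix $u_0>0$ and a large $u_1>u_0$. Let $F_\varepsilon$ be $F$ with $b$ replaced by $b+\varepsilon\mathbf 1$, where $0<\varepsilon\le1$. For large $R$ and small $\tau>0$, the estimates in (a) show that $x+\tau F_\varepsilon(x,u)$ maps $\Omega_R\times[u_0,u_1]$ into $\Omega_R$.

Browder's theorem [3] states that a continuous family of self-maps of a compact convex set, indexed by a compact interval, has a compact connected set of fixed points joining the two ends. Take a Hausdorff limit of these sets along a sequence $\varepsilon\to0$. It is a connected set of steady states joining $u_0$ to $u_1$. It lies in $\mathcal E$, because (2) gives $p^TF_\varepsilon>0$ near an invadable steady state. By uniqueness at $u_1$, it lies in $\Gamma$. ∎

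**Definition 2.** A steady state is

- *regular* if $(A,B)$ is stabilizable and $(Dh,A)$ is detectable;
- *passable* if $(A,B)$ has no uncontrollable imaginary eigenvalue;
- a *simple invasion point* if $\lambda=0$, zero is an algebraically simple eigenvalue of $A$, $(A_{II},B_I)$ is stabilizable, $(Dh,A)$ is detectable, and $\lambda'\neq0$.

In the last case $A_{II}$ is invertible, so the nearby steady states in the face form a curve $(\chi(u),u)$. The number $\lambda'$ is the derivative of $\lambda$ along this curve.

**Hypotheses (H1).**

1. Every point of $\mathcal E$ is passable or is a simple invasion point.
2. All but countably many points of $\mathcal E$ are regular.
3. For each constant $u>0$, every nonempty compact connected invariant subset of $\mathbb R^n_+$ on which $h$ is constant is a single point.

### 3.2 The controller

The controller keeps the clock $\theta(t)=1+\int_0^t(1+u)$.

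A *regulator* is a system of any finite dimension, with rational coefficients, of the form
$$\dot\zeta=E\zeta+g_0+g_1y+g_2e,\qquad u=\mathrm{sat}_N(\gamma_0+\gamma^T\zeta).$$
Here $N\ge1$ is an integer and $\mathrm{sat}_N$ is the projection onto $[1/N,N]$. A regulator always starts from $\zeta=0$. Positive rational constant inputs are special cases.

A *stage* runs a regulator for a time $\tau_0+\tau_1\theta$. Here $\tau_0>0$ and $\tau_1\ge0$ are rational, and $\theta$ is read at the start of the stage. A *program* is a finite sequence of stages.

A *trial* is a program followed by one more regulator. This last regulator starts at some time $t_0$, together with the filter $\dot\phi=(u,y)-\phi$, $\phi(t_0)=0$. It runs until the first failure, if any, of the test
$$|e|+|(u,y)-\phi|<N\exp\big(-(t-t_0)/N\big). \tag{3}$$

There are countably many trials. Fix a list of all of them. **The controller $\mathcal K$ runs the trials in this order.** Infinitely many trials last at least one time unit, so switching times cannot accumulate. Closed loop solutions therefore exist for all $t\ge0$.

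### 3.3 Main result

**Theorem 1.** *Let system (1) satisfy H1. For almost every $r\in q(\Gamma)$ and every $x(0)\gg0$, the controller $\mathcal K$ switches finitely many times, and $(x(t),u(t))$ converges exponentially to a non-invadable steady state at which $q=r$.*

For the proof, fix $x(0)\gg0$. By Proposition 1(a), there are $R$ and $K$ such that
$$X=\{(x,\theta):\ x\in\Omega_R,\ \theta\ge1,\ \min_ix_i\ge\exp(-K\theta)\}$$
contains $(x(0),1)$ and is forward invariant under every input.

Call a state *attainable* if, for each of its neighbourhoods, one program brings every point of $X$ into that neighbourhood. The attainable states form a closed set. Any state reached from an attainable one by an input is attainable: approximate the input in $L^1$ by a positive rational step function and append the corresponding stages.

The next two lemmas propagate attainability along $\mathcal E$.

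**Lemma 2.** *Every passable steady state $\bar z$ has a neighbourhood $V$ with the following property. If $z_1,z_2\in V$ are steady states, $z_1$ is regular and $x_1$ is attainable, then $x_2$ is attainable.*

In these lemmas and their proofs, $z_j=(x_j,u_j)$.

**Proof (Lemma 2).** Pole placement gives $\gamma$ such that $A+B\gamma^T$ has no imaginary eigenvalue. Let $S$ be a smooth, positive, bounded function equal to the identity near $\bar u$, and put
$$F_\kappa(x)=F\big(x,S(\kappa+\gamma^T(x-\bar x))\big).$$
For $\kappa$ near $\bar u$, this field has a unique equilibrium near $\bar x$, and it is hyperbolic. Its local stable and unstable manifolds $W^s_\kappa,W^u_\kappa$ depend continuously on $\kappa$ in the $C^1$ topology [18]. They are transverse at $\kappa=\bar u$. Hence $W^u_{\kappa_1}$ meets $W^s_{\kappa_2}$ whenever $\kappa_1,\kappa_2$ are near $\bar u$. Take $\kappa_j=u_j-\gamma^T(x_j-\bar x)$, so that the equilibrium of $F_{\kappa_j}$ is $x_j$.

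The linearization at $z_1$ is stabilizable. Its controllable subspace therefore contains the unstable subspace $E^u$ of $DF_{\kappa_1}(x_1)$. Choose continuous functions $\varphi_i$ on $[0,1]$ that steer the linearization from zero to a basis of $E^u$. For small coefficients $\alpha_i$, the inputs $u_1+\sum\alpha_i\varphi_i$ take $x_1$ onto a smooth disc through $x_1$, tangent to $E^u$. This disc and its forward orbit under $F_{\kappa_1}$ are attainable.

By the inclination lemma [18], the forward images of a disc transverse to the stable manifold accumulate on the whole local unstable manifold. So every point of $W^u_{\kappa_1}$ is attainable. A point of $W^u_{\kappa_1}\cap W^s_{\kappa_2}$ converges to $x_2$ under $F_{\kappa_2}$, so $x_2$ is attainable. ∎

**Lemma 3.** *Every simple invasion point $\bar z$ has a neighbourhood $V$ with the following property. If $z_1,z_2\in V\cap\mathcal E$ and $x_1$ is attainable, then $x_2$ is attainable.*

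**Proof (Lemma 3).** *Step 1: a regulator.* Let $p\ge0$ be a left null vector of $M$, extended by zeros. Then $p^TA=0$ and $p^TB=0$. Choose $v$ with $Av=0$ and $p^Tv=1$. The kernel of $[A\ B]$ has the basis
$$v_1=(v,0),\qquad v_2=(\chi'(\bar u),1).$$
Since $p^TF$ vanishes on the face, $p^TD^2F[v_2,v_2]=0$. The formula for the derivative of a simple eigenvalue gives $p^TD^2F[v_1,v_2]=\lambda'$. Hence, for some real $\beta$,
$$\tfrac12p^TD^2F[\rho v_1+\mu v_2,\ \rho v_1+\mu v_2]=\rho(\beta\rho+\lambda'\mu). \tag{4}$$

Detectability gives $Dh\,v\ne0$. We can therefore choose $\sigma=\sigma_1(u-\bar u)+\sigma_2(y-h(\bar x))$ so that
$$D\sigma\,v_1=\beta+1,\qquad D\sigma\,v_2=\lambda'\neq0 .$$
Apply Lemma 1 to the linearization within the face. With a small parameter $\kappa$, use
$$\dot\eta=\sigma-\kappa,\qquad\dot\zeta'=E'\zeta+g\,(y-h(\bar x)),\qquad u=\bar u+\gamma^T\zeta, \tag{5}$$
with $N$ large enough that saturation is inactive near $\zeta=0$. At $\kappa=0$ the closed loop has the equilibrium $(\bar x,0)$. Its Jacobian is block triangular, with a Hurwitz block and the block $M$. So zero is a simple eigenvalue and all others are stable.

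*Step 2: reduction.* Put $\rho=p^Tx$ and adjoin $\dot\kappa=0$. The linear parts of $\dot\rho$ and $\dot\kappa$ vanish. So the centre subspace is the kernel of the linearization, and $(\rho,\kappa)$ are coordinates on it. On this kernel, the variation of $(x,u)$ is $\rho v_1+\mu v_2$ with $(\beta+1)\rho+\lambda'\mu=\kappa$.

The centre manifold theorem [4] gives a locally invariant $C^3$ manifold $(x,\zeta)=\Phi(\rho,\kappa)$, tangent to this subspace and containing all nearby equilibria. By (4), the motion on it is $\dot\rho=G(\rho,\kappa)$, with quadratic part $\rho(\kappa-\rho)$. The Hurwitz block gives an equilibrium in the face for each small $\kappa$, so $G(0,\kappa)=0$. Thus
$$G(\rho,\kappa)=\rho\,\big(\kappa-\rho+O(\rho^2+\kappa^2)\big),$$
where the second factor is $C^2$.

Fix a small $\delta>0$. For small $|\kappa|$ we have $G(\delta,\kappa)\le-\delta^2/2$, and on $0<\rho\le\delta$ the sign of $G$ is that of $\rho_\kappa-\rho$. Here $\rho_\kappa=0$ if $\kappa\le0$, and $0<\rho_\kappa<\delta$ if $\kappa>0$.

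The vector $\xi=(x,\zeta)-\Phi(\rho,\kappa)$ lies in the stable subspace, and $\dot\xi$ vanishes when $\xi=0$. So there are an adapted norm and $\alpha,L'>0$ such that, for $|\rho|,|\xi|\le\delta$,
$$\tfrac{d}{dt}|\xi|\le-\alpha|\xi|+\varepsilon,\qquad|\dot\rho-G(\rho,\kappa)|\le L'|\xi|+\varepsilon, \tag{6}$$
with $\varepsilon=0$. If the coefficients of (5) are rounded to close enough rationals, (6) still holds in the same coordinates, with $\varepsilon>0$ as small as we wish.

Nonnegative states have $\rho\ge0$. By (6), for small $\varepsilon$ their trajectories cannot leave
$$W=\{0\le\rho\le\delta,\ |\xi|\le\min(\delta,\delta^2/(4L'))\}.$$
There is an open neighbourhood $U$ of $\bar x$, independent of small $\kappa$, such that $(x,0)\in W$ for all nonnegative $x\in U$. Take $V$ small enough that $x_1\in U$.

*Step 3: the target.* Set $\kappa=\sigma(z_2)$. By the last assertion of Lemma 1, $z_2$ lifts to an equilibrium of the unrounded closed loop. If $V$ is small, this equilibrium lies in $W$, so $\xi=0$ and $\rho\in\{0,\rho_\kappa\}$ there.

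The equilibrium with $\rho=0$ is the one in the face. Along the face curve, both $\sigma$ and $\lambda$ equal $\lambda'(u-\bar u)$ to first order. So this equilibrium is invadable when $\kappa>0$. Since $z_2\in\mathcal E$, its lift is $(\rho,\xi)=(\rho_\kappa,0)$.

*Step 4: the duration.* Let $d>0$ be small. If $\kappa>0$, take $d<\rho_\kappa/2$. In that case also take $d$ and the rounding error so small that inequality (2) for the face equilibrium, with its own vector $p_\kappa$, holds on $\{\rho\le d,\ |\xi|\le d\}$.

On $J=\{\rho\in[d,\delta]:|\rho-\rho_\kappa|\ge d\}$ we have $|G|\ge2c_0$ for some $c_0>0$. For small $\varepsilon$, (6) gives a time $t_1$, uniform over $W$, after which $|\xi|\le d$ and $|\dot\rho-G|\le c_0$. From then on, $\rho$ crosses $J$ only towards $\rho_\kappa$, at speed at least $c_0$.

If $\kappa>0$, we must also bound the time spent in $\{\rho<d\}$ after $t_1$. Suppose that the stage starts from $(x,\theta)\in X$. At time $t_1$, every species is at least $\exp(-K(\theta+(1+N)t_1))$. While $\rho<d$, the bounded quantity $p_\kappa^Tx$ grows exponentially by (2). So the time spent there is at most an affine function of $\theta$.

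Hence a single stage, with $\tau_0$ and $\tau_1$ large, takes every $(x,\theta)\in X$ with $x\in U$ into $\{|\rho-\rho_\kappa|\le d,\ |\xi|\le d\}$. Some program leads into $U$, and $d$ is arbitrarily small. So $x_2$ is attainable. ∎

**Proof (Theorem 1).** *Step 1: all of $\Gamma$ is attainable.* Let $\Gamma^0$ be the interior, relative to $\Gamma$, of the set of points of $\Gamma$ whose state is attainable. By Proposition 1(b), the steady state at a large rational $u$ is regular and attainable. By Lemma 2 it lies in $\Gamma^0$.

Let $\bar z\in\Gamma$ be in the closure of $\Gamma^0$. By H1-1, it has an open neighbourhood $V$ as in Lemma 2 or Lemma 3. The set $V\cap\Gamma^0$ is nonempty and open in $\Gamma$. It is therefore uncountable, since $\Gamma$ is connected and is not a point. By H1-2 it contains a regular point. The lemma then gives $\bar z\in\Gamma^0$. By connectedness, $\Gamma^0=\Gamma$.

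*Step 2: some trial never ends.* The zeros of $F$ at which $[A\ B]$ has rank $n$ form a one-dimensional manifold. Let $\mathcal N$ consist of the critical values of $q$ on this manifold and the values of $q$ at non-regular points of $\mathcal E$. By Sard's theorem and H1-2, $\mathcal N$ is null. It does not depend on $x(0)$.

Let $r=q(z^*)\notin\mathcal N$, with $z^*\in\Gamma$. Then $z^*$ is regular and $Dq$ is nonzero on $\ker[A\ B]$. Lemma 1 gives a compensator with $\dot\eta=e$ that makes $(x^*,0)$ exponentially stable. Round its other coefficients to nearby rationals. The new closed loop has an equilibrium that attracts a neighbourhood of $(x^*,0)$, uniformly and exponentially. At this equilibrium $e=0$.

For large $N$, saturation is inactive and (3) holds forever on these trajectories. By Step 1, some program brings all of $X$ close enough to $x^*$. The resulting trial never ends, whatever the earlier trials have done. So $\mathcal K$ stays forever in this trial or in an earlier one.

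*Step 3: a trial that never ends gives convergence.* By (3), $\dot\phi$ and $e$ decay exponentially. So $(u,y)$ converges exponentially to some $(u^\infty,y^\infty)$, with $u^\infty\ge1/N$. The $\omega$-limit set of $x(t)$ is compact, connected and invariant for the constant input $u^\infty$, and $h=y^\infty$ on it. By H1-3 it is a point $x^\infty$.

The steady state $(x^\infty,u^\infty)$ lies in $\mathcal E$ by (2). It satisfies $q=r\notin\mathcal N$, so it is regular. Choose $\Lambda$ such that $A-\Lambda Dh$ is Hurwitz there. Then $\tilde x=x-x^\infty$ tends to zero and satisfies
$$\dot{\tilde x}=(A-\Lambda Dh)\tilde x+O\big(|\tilde x|^2+|y-y^\infty|+|u-u^\infty|\big).$$
It therefore decays exponentially. ∎

**Remark 1.** Suppose that $\Gamma$ contains a strongly positive state, and let $r\notin\mathcal N$. If some input makes $(x,u)$ converge from this state to a steady state with $q=r$, that steady state is non-invadable and attainable. Steps 2 and 3 then apply even if $r\notin q(\Gamma)$. In this case $\mathcal K$ achieves almost every set point that can be achieved globally with full knowledge of the model and the state.

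**Remark 2.** If $z^*$ is the only point of $\mathcal E$ with $q=r$, it is the limit for every $x(0)\gg0$. If the model is also known, one can put the unrounded regulator of Step 2, with an empty program, at the head of the list. Trajectories starting near $x^*$ then stay near it, which gives global asymptotic stability.

### 3.4 Comments on Hypotheses H1

H1-1 and H1-2 are local conditions at steady states. They allow multistability, cycles and chaos in open loop.

Non-regular points cannot be assumed away. An invasion point is never stabilizable, and already the simple chemostat has one, where the biomass first survives. Lemma 2 crosses points with an unstable uncontrollable mode by setting that mode before control over it is lost.

H1-3 only prevents the test (3) from overlooking a motion that is invisible in $y$.

## 4 Sufficient conditions for H1: generic kinetics

### 4.1 Useful known results

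We use the following facts on semialgebraic sets [2]. They are stable under projection and are finite unions of submanifolds. They have positive codimension exactly when their interior is empty. If the projection of such a set has codimension at least $d_1$ and all its fibres have codimension at least $d_2$, then the set has codimension at least $d_1+d_2$. A semialgebraic relation defined over an open set has a selection that is continuous on some open box.

We also use Sard's theorem in the following form. Let $\Pi$ be a finite-dimensional vector space and $\mathcal M\subset\mathbb R^a\times\Pi$ a submanifold of dimension $\dim\Pi+1$, with fibres $\mathcal M_\pi$. Let $\Theta$ be a submersion from $\mathcal M$ to a Euclidean space, and $S$ a semialgebraic set. Then, for almost every $\pi$:

- $\mathcal M_\pi\cap\Theta^{-1}(S)$ is countable if $\operatorname{codim}S\ge1$, and empty if $\operatorname{codim}S\ge2$;
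- if $\Theta$ is scalar, zero is a regular value of $\Theta$ on the curve $\mathcal M_\pi$.

### 4.2 Preliminary result

**Lemma 4.** *Let $A(t)=A_0+\sum_{j=1}^dt_jR_j$ be real, with $A_0$ Hurwitz and each $R_j$ of rank at most one. The set of $t\in\mathbb R^d$ for which $A(t)$ has*

*(a) an imaginary eigenvalue has codimension at least 1;*

*(b) an eigenvalue with nonnegative real part and geometric multiplicity at least 2 has codimension at least 1;*

*(c) an imaginary eigenvalue with geometric multiplicity at least 2 has codimension at least 2.*

**Proof.** The three sets are semialgebraic.

(a) Let $s_i$ be the eigenvalues of $A(t)$. The product $\prod_{i,j}(s_i+s_j)$ is a polynomial in $t$. It vanishes on the set, but not at $t=0$.

For the other two, note that an eigenvalue of geometric multiplicity at least 2 survives any rank one perturbation. It therefore survives any change of a single coordinate $t_j$.

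(b) Otherwise, such an eigenvalue $s(t)$ can be chosen continuously on an open box. Along a coordinate segment, all values of $s$ are eigenvalues of one fixed matrix. So $s$ is constant on each such segment, and hence on the box. Then the polynomial $\det(s\,\mathrm{Id}-A(t))$ vanishes identically, which is false at $t=0$.

(c) Otherwise, the set contains a piece of hypersurface. Some coordinate direction is transverse to it at some point. The lines in this direction through the hypersurface cover an open set, on which $A(t)$ has an imaginary eigenvalue. This contradicts (a). ∎

### 4.3 H1 holds for almost every kinetics

Fix $H$, $b$, $C$ and rates $\psi^0$ as in Section 3.1. Let $D_k$ be the set of species on which $\psi^0_k$ depends. Let $\Pi$ be the space of $\pi=(P_1,\dots,P_m,\ell)$, where $\ell\in\mathbb R^m$ and $P_k$ is a polynomial of degree at most $n+2$ in the variables $x_i$, $i\in D_k$. Put
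$$\psi_k=\psi_k^0\exp P_k,\qquad h=\ell^T\psi. \tag{7}$$
This keeps the system in the class, and no rate comes to depend on a new species. For $\ell\gg0$, the output can be read as a total gas flow with yields $\ell_k$.

**Theorem 2.** *For Lebesgue-almost every $\pi\in\Pi$, system (1) with (7) satisfies H1. For these $\pi$, the conclusion of Theorem 1 holds for every smooth $q$.*

**Proof.** *Step 1: free coordinates.* There are finitely many supports. Fix a set $I$ that is the support of a steady state for some $\pi$. By Proposition 1(c), its face is invariant for all $\pi$. Let $\mathcal J$ be the set of reactions with $\sum_{i\in Z}a_{ik}=1$, and let $j(k)$ be the reactant in $Z$ of $k\in\mathcal J$.

At a state with support $I$, the only nonzero rates are $\psi_{\mathcal A}$. The only entries of $T=D\psi(x)$ that can be nonzero are

- $T_{ki}$ for $k\in\mathcal A$ and $i\in D_k$;
- $t_k:=T_{k,j(k)}>0$ for $k\in\mathcal J$.

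We identify $T$ with the list of these entries. Varying the affine parts of the $P_k$ shows that $(x_I,u,\pi)\mapsto(x_I,u,\psi_{\mathcal A},T,\ell)$ is a submersion. In the target, the steady state equation is the graph
$$x_I=-H_{II}^{-1}\big(b_I+C_{I\mathcal A}\psi_{\mathcal A}/u\big).$$
So the triples $(x_I,u,\pi)$ that are steady states with support $I$ form a manifold $\mathcal M$ of dimension $\dim\Pi+1$. The map $\Theta=(u,\psi_{\mathcal A},T,\ell)$ is a submersion on it.

We count codimensions in the target of $\Theta$. With $\mathbf e_j$ the unit vectors, we have $A=uH+CT$, $Dh=\ell^TT$, and
$$A_{II}=uH_{II}+C_{I\mathcal A}T_{\mathcal AI},\qquad B_I=-C_{I\mathcal A}\psi_{\mathcal A}/u,\qquad M=uH_{ZZ}+\sum_{k\in\mathcal J}t_k\,C_{Zk}\,\mathbf e_{j(k)}^T .$$
For each $u$, Lemma 4 applies to $A_{II}$ as a function of $T_{\mathcal AI}$.

*Step 2: the species present.* Consider a geometrically simple eigenvalue of $A_{II}$ with nonnegative real part, and left and right eigenvectors $p,v$. Since $uH_{II}$ is Hurwitz, $p^*C_{I\mathcal A}\ne0$ and $T_{\mathcal AI}v\ne0$. So this eigenvalue is uncontrollable only for $\psi_{\mathcal A}$ in a proper subspace, and unobservable only for $\ell$ in a proper subspace. The matrix $A_{II}$ depends on neither $\psi_{\mathcal A}$ nor $\ell$. Lemma 4 now gives:

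- The set $S_1$ on which $A_{II}$ is singular, or the linearization within the face is not stabilizable or not detectable, has codimension at least 1.
- The set $S_2$ on which $(A_{II},B_I)$ has an uncontrollable imaginary eigenvalue has codimension at least 2.

Neither condition involves the $t_k$. When $\lambda<0$, the block $M$ is Hurwitz. Hence, for almost every $\pi$, all steady states with $\lambda<0$ are passable, and all but countably many of them are regular.

*Step 3: the species absent.* The off-diagonal entries of $M$ are sums of nonnegative terms. So their zero pattern does not depend on $u>0$ and $t_k>0$, and the irreducible diagonal blocks $M_{QQ}$ are indexed by fixed sets $Q$.

The block $M_{QQ}$ involves only those $t_k$ with $j(k)\in Q$. Its determinant is a polynomial in them, nonzero at $t=0$. So $\{\lambda=0\}$ has codimension at least 1. Each of the following subsets of it has codimension at least 2:

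- its intersection with $S_1$;
- the subset on which two blocks $M_{QQ}$ are singular;
- the subset on which zero is a simple eigenvalue of $A$ whose eigenvector $v$ satisfies $\ell^TTv=0$.

For the last one, $Tv\neq0$ because $H$ is invertible, so $\ell$ is confined to a hyperplane.

For almost every $\pi$, the steady states with $\lambda=0$ are therefore countable and avoid these three subsets. At each of them, zero is a simple and observable eigenvalue of $A$, and $(A_{II},B_I)$ is stabilizable. Eigenvectors for the other eigenvalues with nonnegative real part lie in the face, so $(Dh,A)$ is detectable.

It remains to obtain $\lambda'\ne0$. Near a simple zero, $\lambda$ is the Perron root of one block $M_{QQ}$, with left and right eigenvectors $p,v\gg0$ and $p^Tv=1$. Then
$$\partial\lambda/\partial t_k=(p^TC_{Qk})\,v_{j(k)}\qquad\text{for } j(k)\in Q.$$
If all these derivatives vanished, we would have $0=p^TM_{QQ}=u\,p^TH_{QQ}$, which is impossible. So $\lambda$ is a submersion on a neighbourhood in $\mathcal M$ of its simple zeros. Sard's theorem gives $\lambda'\ne0$ for almost every $\pi$. This proves H1-1 and H1-2.

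*Step 4: no hidden motion.* We count jets, as is usual for generic observability [9]. Let $\mathcal O$ be the open set of $(x,u,\pi)$, with $x$ near $\mathbb R^n_+$ and $u>0$, at which $\ell_k\psi_kF_i\neq0$ for some $k$ and some $i\in D_k$. Consider on $\mathcal O$ the Lie derivatives $L_F^jh$, $1\le j\le n+2$.

Add $\varepsilon(Y_i-x_i)^j$ to the polynomial $P_k(Y)$. At $x$, this leaves the Lie derivatives of order less than $j$ unchanged, and it changes the $j$-th by $\varepsilon\,j!\,\ell_k\psi_kF_i^j$. So these $n+2$ functions define a submersion. Their common zero set has dimension $\dim\Pi-1$, and its projection to $\Pi$ is null.

Take $\pi$ outside this projection, with all $\ell_k\neq0$. Consider a trajectory in $\mathbb R^n_+$, bounded on all of $\mathbb R$, with $u$ and $h$ constant. It avoids $\mathcal O$, so $\psi_k\dot x_i=0$ for all $k$ and $i\in D_k$. Hence each $\psi_k^2$ is constant along it. The trajectory thus solves an affine equation with the Hurwitz matrix $uH$. Being bounded on $\mathbb R$, it is constant.

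A set as in H1-3 therefore consists of steady states. For almost every $\pi$, those with singular $A_{II}$ are countable by Step 2. For fixed $u$, the others are isolated among those with the same support. A nonempty countable connected subset of $\mathbb R^n$ is a point, which proves H1-3. ∎

**Remark 3.** The $P_k$ can be arbitrarily small, but they may give a Monod growth rate a weak dependence on its own biomass. For a rigid parametric law, or a sensor that sees only some reactions, H1 must be checked directly.

## 5 Illustrative examples

**Example 1 (An arbitrary ecosystem).** Consider one tank with feed $x^{in}$. Let $x_1$ be a pollutant, with $x_1^{in}>0$. Suppose that at least one population grows on it through a single reaction:
$$\dot x_2=(\nu(x)x_1-u)x_2,\qquad\nu>0.$$
The rest of the network is arbitrary within the class of Section 3.1.

On $\mathcal E$ we have $\nu(x)x_1\le u$. Indeed, equality holds if $x_2>0$, and otherwise the difference is a diagonal entry of $M$, hence at most $\lambda$. So $x_1\to0$ on $\Gamma$ as $u\to0$. As $u\to\infty$, $x-x^{in}=C\psi/u\to0$. For $q=x_1$, Proposition 2 therefore gives $q(\Gamma)\supset(0,x_1^{in})$. For almost every $\pi$, the controller imposes almost any residual pollution level below that of the feed, and brings all species to a steady state.

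**Example 2 (Cycles and chaos).** Take $q=u$, so that $y$ is the only measurement. By Proposition 2, $q(\Gamma)=(0,\infty)$ for every network. For almost every $\pi$ and almost every nominal flow $r$, the state converges and the correction $u-r$ decays exponentially, whatever the dynamics under $u\equiv r$. The network of the chaotic autocatalator in [15] belongs to our class: in the notation used there, take $w=(1,k_1\alpha,\beta)$ with $k_2<\beta<\alpha<1$.

**Example 3 (The role of the main branch).** Consider the chemostat with mortality $d>0$:
$$\dot s=u(s_{in}-s)-\mu(s)x,\qquad\dot x=(\mu(s)-d-u)x .$$
The positive steady states are parametrized by the $s<s_{in}$ with $\mu(s)>d$. The washout is non-invadable when $u\ge\mu(s_{in})-d$. So a positive steady state with substrate level $s^*$ lies on $\Gamma$ exactly when $\mu>d$ on $[s^*,s_{in}]$. This is the condition under which [13] constructs a global stabilizer.

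Suppose instead that $\mu(s_{in})<d<\max_{[0,s_{in}]}\mu$, as can happen with Haldane kinetics (compare [13, Theorem 2]). Positive steady states still exist. But for large $K$, the function $s_{in}-s+Kx$ is nonincreasing near the washout in $\{s\le s_{in}\}$, whatever the input. So they cannot be reached globally, and this persists under small changes of the kinetics. Thus $q(\Gamma)$ cannot be replaced by $q(\mathcal E)$ in Theorem 1.

**Example 4 (Genericity is needed).** With indices modulo 3, let
$$\dot s=u(1-s)-\sum_{j=1}^3\psi_j,\qquad\dot x_j=\psi_j-ux_j,\qquad\psi_j=s\,x_j(1+x_j+2x_{j+1}).$$
For $q=s$, Example 1 gives $q(\Gamma)\supset(0,1)$. Put $\Sigma=x_1+x_2+x_3$ and $V=x_1x_2x_3/\Sigma^3$. For every input,
$$\frac{d}{dt}\ln V=s\Big[3+3\Sigma-3\,\frac{\Sigma+\Sigma^2}{\Sigma}\Big]=0 .$$
A steady state with $s=r\in(0,1)$ has $\Sigma=1-r>0$. Either some $x_j$ vanishes there or all are equal, so $V\in\{0,1/27\}$. From a strongly positive state whose three populations are not all equal, no input gives convergence to such a steady state. So the regulation result fails for some kinetics, even with full information.

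## 6 Discussion

Within the class of Section 3.1 and for generic kinetics, the number of unknown rates is no obstacle to global regulation. One pump, one generic rate measurement and the regulation error suffice for almost every set point on the main branch. The steady state error is zero although the transport, the feed and the stoichiometry are unknown. In this class, that is the goal for which [15] proposed adaptation, reached here by a different controller.

The result does not contain that of [15]. For one rate, their static law allows nonlinear transport, works for every kinetics and is Lyapunov stable. The controller $\mathcal K$ relies on an exhaustive search, with no a priori bound on its duration or on the dilution rates that it tries. Persistent measurement noise would also eventually break the test (3).

The proof does show what a successful manoeuvre looks like: a flush, followed by finitely many local moves of the two kinds in Lemmas 2 and 3. Finding these moves from a rough model, with guaranteed transients and tolerance to noise, remains open.
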